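# On the Largest Cell of Limited Precision Weights Networks and the Optimal Entropy Bound

Claude

*Autonomous unpublished manuscript*

**Abstract -** The hyperplanes with integer weights and thresholds in $[-p,p]$ cut $\mathbf R^n$ into cells. The entropy bound of Draghici and Sethi rests on the volume of the largest cell. A simplex at the origin has volume $1/(n!\,p^n(p+1)^{n(n-1)/2})$, and we prove that it is a largest cell of the $\ell_1$ unit ball for all $n$ and $p$. In the Euclidean unit ball there is a sharp transition, governed by $\rho=1/(\sqrt2-\frac12)=1.0938\ldots$ The simplex is largest if $p\ge Kn^5\rho^n$, where $K$ is an absolute constant. For each fixed $1<r<\rho$ and all sufficiently large $p\le r^n$, other cells are exponentially larger. For a ball of radius $1/p\le D\le1$, it follows that the optimal entropy bound exceeds the known $n\log(2pD)$ bits per pattern by $\frac{n(n-1)}2\log(p+1)+\frac n2\log n+O(n)$. The proof settles one case of V. Milman's conjecture on minimal slabs of the cube, that of slabs as wide as the cube, in every dimension.

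**Keywords -** neural networks, integer weights, entropy, hyperplane arrangements, slabs of the cube.

## 1. Introduction

Short integer weights make a neural network cheap to store and to evaluate. Such networks have been trained by probabilistic rounding [Hohfeld, 1992], with powers of two [Marchesi, 1993] and with small integers [Khan, 1994]. The price is geometric. A threshold unit can implement only finitely many hyperplanes, and two patterns in the same cell of their arrangement look identical to the first layer.

[Draghici, 1997] turns this observation into an entropy bound. A pattern is charged $\log(V_{total}/V_{iv})$ bits, where $V_{total}$ is the volume of the ball of radius $D\le1$ containing the data and $V_{iv}$ is the volume of the pattern's cell. The authors single out a cell at the origin as the largest and replace it by a ball of diameter $1/p$. This gives $n\log(2pD)$ bits per pattern. Later work uses better fitting bodies, such as a pair of cones [Beiu, 1997a, 1997b, 1999]; see also [Draghici, 2002]. As far as we know, none of these papers determines the maximum volume or obtains a term quadratic in $n$.

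How far can the bound be raised? Is the cell at the origin really the largest? We answer the first question up to $O(n)$ bits for all $1/p\le D\le1$, and exactly in two ranges. In the unit ball, the answer to the second depends on the word length. Asymptotically it is yes above $0.1294\ldots$ bits of word length per input dimension, and no below that value, provided $p$ is large.

## 2. Theoretical considerations regarding the largest cell

Let $n,p\ge1$ be integers, $q=p+1$ and $d=n+1$. The letter $K$ and the $O(\cdot)$ notation denote absolute constants, and $\log$ is to base 2.

A *form* $w(x)=w_0+w_1x_1+\dots+w_nx_n$ is identified with its coefficient vector, and $\|w\|=\max|w_i|$. It is *admissible* if it is nonzero, has integer coefficients and satisfies $\|w\|\le p$. A *cell* is a connected component of the set where no admissible form vanishes. Cells are open and convex. Let $B_D$ be the Euclidean ball of radius $D$ about the origin, and let $V_D$ be the largest volume of the intersection of a cell with $B_D$.

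Put $a_0=1$ and $a_k=pq^{k-1}$ for $k\ge1$, so that $a_0+\dots+a_k=q^k$. Consider the simplex

$$\Sigma_n=\Big\{x:\ x_i>p\sum_{j>i}x_j\ \ (1\le i\le n),\quad p\sum_i x_i<1\Big\}.$$

On $\Sigma_n$ every admissible form has the sign of its first nonzero coefficient. Its facets lie on admissible hyperplanes, so it is a cell. For $n=2$ it is the triangle singled out in [Draghici, 1997]. The substitution $u_i=x_i-p\sum_{j>i}x_j$ has determinant 1 and gives $p\sum x_i=\sum a_iu_i$. Hence its volume is

$$L_n=\frac1{n!\,a_0\cdots a_n}=\frac1{n!\,p^n\,q^{n(n-1)/2}}.$$

Now let $E\subset[-1,1]^n$ be a convex subset of a cell, with positive volume and centroid $c$. Start from $W_n=\{0\}$. For $k=n,\dots,0$, choose an admissible $b_k\notin W_k$ with the least positive value $\lambda_k=b_k(c)$, and put $W_{k-1}=W_k+\mathbf Rb_k$. Then $\dim W_k=n-k$ and $0<\lambda_n\le\dots\le\lambda_0\le1$. Moreover,

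$$|w(c)|\ge\lambda_k\quad\text{for every admissible }w\notin W_k.\tag{1}$$

Write $\Lambda=\sum_{k=0}^n a_k\lambda_k$. The first lemma is a standard Laplace transform estimate for cones.

**Lemma 1**

$$\frac{\operatorname{vol}E}{L_n}\le\prod_{k=0}^n(d\,a_k\lambda_k)\le\Lambda^d.$$

**Proof**

Put $\eta=\sum b_k/\lambda_k$, and regard forms as linear functions on $\mathbf R^d$. The integral of $e^{-\eta}$ over the cone $\{t(1,x):t>0,\ x\in E\}$ equals $n!\int_E\eta(x)^{-d}dx$. By Jensen's inequality this is at least $n!\,d^{-d}\operatorname{vol}E$.

The cone lies in $\{b_0,\dots,b_n>0\}$. Over that set the integral is $\prod\lambda_k/|\det(b_0,\dots,b_n)|\le\prod\lambda_k$. This proves the first inequality. The second is the arithmetic-geometric mean inequality. QED.

To bound $\Lambda$ we refine Dirichlet's pigeonhole argument so that it uses all the gaps at once. Let $G\subset\{0,\dots,p\}^n$ have $N=\theta q^n\ge1$ elements. List them as $v^1,\dots,v^N$ in increasing order of the fractional part of $v\cdot c$. Put

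$$f_j(x)=v^j\cdot x-\lfloor v^j\cdot c\rfloor,\qquad f_{N+1}=f_1+1.$$

The *gaps* $g_j=f_{j+1}-f_j$ are nonzero integer forms, are nonnegative at $c$, and add up to the constant form 1. Call $G$ *good* if all its gaps are admissible.

**Lemma 2**

*If the numbers $v\cdot c$, $v\in G$, lie in a closed interval of length $p$, then $G$ is good. If $G$ is good, then $\Lambda\le2/\theta$. If in addition $\theta>1/q$, then $\Lambda\le1/\theta$.*

**Proof**

Under the first hypothesis, a gap with $g_j(c)<1$ has its constant term in $[-p,p+1)$. It is therefore admissible, and hence positive at $c$. This applies to every $j<N$, and then to $j=N$ if $N>1$. If $N=1$, the only gap is the form 1.

Let $G$ be good, and let $N_k$ count the gaps with $g_j(c)\ge\lambda_k$. Deleting these gaps splits the cyclic list into $\max(N_k,1)$ runs. By (1), the remaining gaps belong to $W_k$. Each run thus lies in an affine subspace of dimension at most $n-k$, and has at most $q^{n-k}$ points. Therefore $\max(N_k,1)\ge\theta q^k$.

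With $\lambda_{n+1}=0$ we have

$$\Lambda=\sum_kq^k(\lambda_k-\lambda_{k+1}),\qquad\sum_kN_k(\lambda_k-\lambda_{k+1})\le\sum_jg_j(c)=1.$$

Hence $\theta\Lambda\le1+\lambda_0\le2$ always, and $\theta\Lambda\le1$ if $N_0\ge1$.

If $N_0=0$, then $W_0$ contains all the gaps and their sum 1. The linear parts of its members then form a space of dimension $n-1$. The set $G$ lies in a translate of that space, so $\theta\le1/q$. QED.

**Proposition 1**

*If $\sum|c_i|\le1$, then $\operatorname{vol}E\le L_n$. In particular, $\Sigma_n$ is a largest cell of the $\ell_1$ unit ball for all $n$ and $p$.*

**Proof**

The whole grid is good, so $\Lambda\le1$. Apply Lemma 1. QED.

In the Euclidean ball the whole grid need not be good. We show next that a cell can beat $\Sigma_n$ only if some $\lambda_k$ falls below its natural size $q^{-k}$ by a factor of about $p$, up to a power of $n$.

**Proposition 2**

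*If $E\subset B_1$ and $q^{k+1}\lambda_k\ge20d^4$ for all $k$, then $\operatorname{vol}E\le L_n$.*

**Proof**

Put $M=10d^3$ and $\varepsilon=2d/M=1/(5d^2)$. The hypothesis for $k=0$ gives $p\ge M$.

*Step 1. For $0\le k\le n$, the space $W_k$ has a basis of integer forms $r$ with $\|r\|\le p/M$ and $|r(c)|\le\lambda_k/M$.*

We may assume $k<n$. The values at $c$ of the forms in $\{0,\dots,p\}^d$ can be covered by at most $qd/\lambda_k$ half-open intervals of length $\lambda_k$. One interval receives a set $A$ of at least $q^n\lambda_k/d\ge2Mq^{n-k-1}$ forms. By (1), $A$ lies in a coset of $W_k$.

Choose a set $J$ of $n-k$ coordinates onto which $W_k$ projects isomorphically. For each $j\in J$, at least $2M$ members of $A$ agree on $J\setminus\{j\}$. They lie on a line, with primitive integer direction $r_j\in W_k$. The two extreme members differ by at least $M$ times $r_j$, which gives both bounds. The $r_j$ are independent, as their projections show.

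The space $W_{-1}=\mathbf R^d$ also has an integer basis of norm at most $p/M$, the standard one.

*Step 2. A recursion.*

Choose a basis $z_0,\dots,z_n$ of $\mathbf Z^d$ such that $z_0,\dots,z_k$ span $W_k^\perp$ for every $k$. Let $\Delta_k\ge1$ be the largest modulus of a maximal minor of the matrix with columns $z_0,\dots,z_k$. For $k<n$, let $Y_k$ be the same quantity for the columns $z_0,\dots,z_k,(1,c)$. Put $\Delta_{-1}=Y_{-1}=1$ and $Y_n=0$. We claim that

$$Y_{k-1}\ge(1-\varepsilon)(\Delta_k\lambda_k+pY_k),\qquad0\le k\le n.\tag{2}$$

Take a set $I$ of rows attaining $\Delta_k$, and define a real form $s$ by

$$\langle s,y\rangle=\det\nolimits_I(z_0,\dots,z_{k-1},y)\big/\det\nolimits_I(z_0,\dots,z_k).$$

Then $|s(c)|\le Y_{k-1}/\Delta_k$ and $\|s\|\le\Delta_{k-1}/\Delta_k$. The coset $s+W_k$ is disjoint from $W_k$. It contains an integer form, namely the member of the dual basis corresponding to $z_k$.

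Step 1 provides an integer $r\in W_{k-1}\setminus W_k$ with $\|r\|\le p/M$. Combining the rows of $(z_0,\dots,z_k)$ with coefficients $r_i$ gives a row $(0,\dots,0,t)$, where $t$ is a nonzero integer. Append it to the $k$ rows attaining $\Delta_{k-1}$. Linearity of the determinant in that row gives $|t|\Delta_{k-1}\le d\|r\|\Delta_k$. Hence $\|s\|\le\varepsilon p/2$.

Let $u\in W_k$ be real with $\|u\|\le(1-\varepsilon)p$. Rounding in the basis of Step 1 gives an integer $w\in s+W_k$ with

$$\|w-s-u\|\le\varepsilon p/2,\qquad|(w-s-u)(c)|\le\varepsilon\lambda_k.$$

This $w$ is admissible, so (1) yields $|s(c)+u(c)|\ge(1-\varepsilon)\lambda_k$.

For $k<n$, each maximal minor of $(z_0,\dots,z_k,y)$ is, as a function of $y$, a member of $W_k$ of norm at most $\Delta_k$. Thus $u(c)$ takes every value of modulus at most $(1-\varepsilon)pY_k/\Delta_k$. This is trivially true for $k=n$ as well. It follows that $|s(c)|\ge(1-\varepsilon)(\lambda_k+pY_k/\Delta_k)$, which proves (2).

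Iterating (2) gives $\sum p^k\Delta_k\lambda_k\le(1-\varepsilon)^{-d}$. By Lemma 1 and the mean inequality,

$$\frac{\operatorname{vol}E}{L_n}\le\frac{(1-\varepsilon)^{-d^2}(q/p)^{d^2/2}}{\Delta_0}\le\frac{5e^{1/40}}{4\Delta_0}<\frac2{\Delta_0}.$$

This settles the case $\Delta_0\ge2$.

*Step 3. The case $\Delta_0=1$.*

Now $z_0$ has entries in $\{0,\pm1\}$, and $Y_0\le2/p$ by (2). The first entry of $z_0$ is nonzero, since otherwise $Y_0\ge1$. So $z_0=\pm(1,z)$ with $|c_i-z_i|\le2/p$ for all $i$. As $c\in B_1$, the vector $z$ has at most one nonzero entry. If $z=0$, Proposition 1 applies.

Otherwise, after permuting and reflecting coordinates, $z=e_1$ and $c=e_1-y$ with $0<y_i\le2/p$. For $v\in\{0,\dots,p\}^n$, the form $1-v_1+v\cdot x$ is admissible. It equals 1 at $e_1$, so it is outside $W_0$. Hence $|1-v\cdot y|\ge\lambda_0>2/p$.

Raising the coordinates of $v$ one unit at a time therefore never changes the sign of $1-v\cdot y$. Thus $p\sum y_i<1$. The gaps of the whole grid are then $1-p+p\sum x_i$ and forms of the type $(v-v')\cdot(x-e_1)$. All are admissible, so $\Lambda\le1$ by Lemma 2, and Lemma 1 finishes the proof. QED.

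The size of a good set is controlled by the volume of a slab of the cube. We need the sharp bound for this volume.

**Proposition 3**

*Let $U_i$ be independent and uniform on $[-1,1]$, and let $S=\sum x_iU_i$ with $\sum x_i^2\le1$. Then*

$$\Pr(|S|\le1)\ge\sqrt2-\tfrac12=1/\rho.$$

*Equality holds for $x=(1/\sqrt2,1/\sqrt2,0,\dots,0)$.*

**Proof**

The equality is a direct area computation. Put $T=\Pr(|S|>1)$ and $\tau=\frac32-\sqrt2=0.085786\ldots$ We may assume that $\sum x_i^2=1$, that $x_1\ge x_2\ge\dots\ge0$, and that $x_2>0$. Write $a=x_1$ and $b=x_2$.

Every partial sum of $S$ is symmetric and unimodal. By Khinchin's representation [Dharmadhikari, 1988], it is distributed as $\alpha U$, where $U$ is uniform on $[-1,1]$ and $\alpha\ge0$ is independent of $U$. Comparing variances shows that $\mathbf E\alpha^2$ is the sum of its squared coefficients.

*Case 1: $a+b\ge1$.* Put $h=a+b-1$ and $\sigma=\sqrt{1-a^2-b^2}$. For fixed $\alpha$, define

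$$F(h,\alpha)=\mathbf E(h+\alpha U)_+^2=\begin{cases}h^2+\alpha^2/3,&\alpha\le h,\\ (h+\alpha)^3/(6\alpha),&\alpha>h.\end{cases}$$

As a function of $u=\alpha^2$, this is continuously differentiable and linear up to $h^2$. Beyond $h^2$ its second derivative is $-h(u-h^2)/(8u^{5/2})$. It is therefore concave in $u$.

We have $\Pr(aU_1+bU_2>t)\le(a+b-t)_+^2/(8ab)$. Conditioning on the other terms and using Jensen's inequality gives

$$T\le\frac{F(h,\sigma)}{4ab}=\frac{F(h,\sigma)}{2(2h+h^2+\sigma^2)}.$$

Since $F$ is homogeneous of degree 2, the last expression does not decrease when $(h,\sigma)$ is scaled up. Also $(1+h)^2+2\sigma^2\le2$, with equality when $a=b$. It thus suffices to bound the expression for $h=2a-1$ and $\sigma^2=1-2a^2$, where $\frac12\le a\le1/\sqrt2$.

For $a\ge\frac23$ it equals $\frac1{12}+\frac13(\frac32-\frac1a)^2\le\tau$. For $a\le\frac23$ it equals $(2a+\sigma-1)^3/(24a^2\sigma)$, whose logarithmic derivative in $\sigma$ along the curve is

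$$\frac{(a-\sigma)(a+\sigma-1)}{a^2\sigma(2a+\sigma-1)}.$$

Here $a+\sigma\ge1$. The maximum is therefore at $a=\sigma$, and equals $(3-\sqrt3)^3/24<0.085$.

*Case 2: $a\ge0.76$.* Put $g=1-a$. We have $\Pr(aU_1>t)\le(a-t)_+/(2a)$ and, for fixed $\alpha>0$,

$$\mathbf E(\alpha U-g)_+=\frac{(\alpha-g)_+^2}{4\alpha}\le\frac{\alpha^2}{27g}.$$

Hence $T\le(1+a)/(27a)\le1.76/20.52<0.08578$.

*Case 3: $a+b<1$ and $a<0.76$.* Let $\varphi(t)=\prod\operatorname{sinc}(x_it)$, where $\operatorname{sinc}u=(\sin u)/u$. The Fourier series of the indicator of $[-1,1]+4\mathbf Z$ has uniformly bounded partial sums. Taking expectations gives

$$1-T\ge\frac12+\frac2\pi\Phi-\Pr(|S|\ge3),\qquad\Phi=\varphi(\tfrac\pi2)-\tfrac13\varphi(\tfrac{3\pi}2)+\tfrac15\varphi(\tfrac{5\pi}2)-\cdots$$

From $\mathbf Ee^{tS}\le e^{t^2/6}$ we get $\Pr(|S|\ge3)\le2e^{-27/2}<3\cdot10^{-6}$. It suffices to prove $\Phi\ge0.651$, for then $1-T>0.9144>1-\tau$.

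Let $\mu=\sum x_i^4$. If $a\le\frac12$, then $\mu\le\frac14$. Otherwise $\mu\le a^4+(1-a)^2(1-a^2)=1-2a+2a^3$. Thus $\mu\le0.26$ for $a\le\frac23$, and $\mu\le0.358$ throughout this case.

On $(-\pi,\pi)$, the series $-\ln\operatorname{sinc}u=u^2/6+u^4/180+\cdots$ has positive coefficients. So $(-\ln\operatorname{sinc}(\pi x/2)-\pi^2x^2/24)/x^4$ increases with $x$. Its value at $0.76$ is below $0.0373$, whence

$$\varphi(\tfrac\pi2)\ge e^{-\pi^2/24-0.0373\mu}\ge0.6628-0.025\mu.$$

For $a\le\frac23$, the first two terms of the same series give $\frac13\varphi(\frac{3\pi}2)\le0.0083e^{-2.7\mu}$. For $a>\frac23$, exactly one factor of $\varphi(\frac{3\pi}2)$ is negative, so $\varphi(\frac{3\pi}2)\le0$.

For the remaining terms, let $t\ge5\pi/2$ and $\beta\ge\frac13$. We have $\operatorname{sinc}u\le e^{-u^2/6}$ on $[0,\pi]$, and $|\operatorname{sinc}u|\le1/u$ for all $u>0$. The function $(\ln u)/u^2$ is decreasing and below $\frac16$ for $u\ge5\pi/6$. Consequently

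$$|\operatorname{sinc}(xt)|\le(\beta t)^{-x^2/\beta^2}\qquad(0\le x\le\beta).$$

We apply this in three ranges.

- If $a\le\frac12$, take $\beta=\frac12$. This gives $|\varphi(t)|\le16t^{-4}$.
- If $\frac12<a\le\frac23$, bound the first factor by $2/t$ and take $\beta=1-a$ for the others. With $\zeta=1/(2\beta)\ge1$, this gives $|\varphi(t)|\le16t^{-4}\zeta^3(\beta t)^{-4(\zeta-1)}\le16t^{-4}$, because $(\beta t)^4>e^3$.
- If $a>\frac23$, bound the first factor by $3/(2t)$ and take $\beta=\frac13$. As $9(1-a^2)\ge3$, this gives $|\varphi(t)|\le40.5\,t^{-4}$.

We have $(2/\pi)^4(5^{-5}+7^{-5}+\cdots)<6.8\cdot10^{-5}$. For $a\le\frac23$ it follows that

$$\Phi\ge0.6628-0.025\mu-0.0083e^{-2.7\mu}-0.0011.$$

The right side is concave in $\mu$, and exceeds $0.651$ at $\mu=0$ and at $\mu=0.26$. For $a>\frac23$ we get $\Phi\ge0.6628-0.025\cdot0.358-0.0028>0.651$. QED.

The equality case tells us where to look for large cells.

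**Proposition 4**

*For all $n$ and $p$, we have $V_1/L_n\ge K^{-1}\rho^ne^{-Kn/\sqrt p}/p$.*

**Proof**

Since $V_1\ge L_n$, we may enlarge $K$ and assume that $n\ge3$ and that $p$ is large. We first build a planar region on which every admissible form is unusually large.

Take a power of three $Q$ with $\sqrt p\le Q<3\sqrt p$. Take $P$ coprime to 6 with $Q/\sqrt2-5\le P\le Q/\sqrt2-1$. In an integer solution of $PN-QA=2$, the numbers $A$ and $N$ have equal parity, and adding $(P,Q)$ to $(A,N)$ reverses it. So there is a solution with $A,N$ odd and $q\le A<q+2P$. It satisfies

$$\gcd(A,N)=1,\qquad N=\sqrt2\,p\,(1+O(p^{-1/2})),\qquad A/N<1/\sqrt2-1/Q.$$

Put $R=2p-(N-Q)/2$ and $s_0=1/(N(R+2))$. Then $R\ge p$ and

$$2q^2s_0=\frac{2}{\sqrt2\,(2-1/\sqrt2)}+O(p^{-1/2})=\rho+O(p^{-1/2}).\tag{3}$$

Let $H$ be the rectangle of points $(t+s,\,t-s)$ with

$$0\le\frac AN-t\le\frac1{2pnN},\qquad\Big(1-\frac2n\Big)s_0\le s\le\Big(1-\frac1n\Big)s_0.$$

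Its area is of order $n^{-2}p^{-4}$. An admissible form in two variables reads $w=w_0+it+js$, where $i=w_1+w_2$, $j=w_1-w_2$ and $|i|+|j|\le2p$. We show that $|w|\ge2s$ on $H$. Put $r=w_0N+iA$.

If $r=0$, then $A$ divides $w_0$, so $w_0=i=0$. Then $j$ is even and nonzero, and $|w|\ge2s$.

If $|r|=1$, then $2i+Qr$ is odd and divisible by $N$. Hence $|i|\ge(N-Q)/2$ and $|j|\le R$. If $|r|\ge2$, then $|j|\le2p\le|r|R$. In both cases

$$|w|\ge|r|\Big(\frac1N-Rs\Big)-\frac1{nN}\ge\frac{1-1/n}N-Rs\ge2s.$$

Now put $\delta=2(1-2/n)s_0$ and $E=H\times\delta\Sigma_{n-2}$. On $E$, the last $n-2$ variables contribute less than $\delta$ in modulus to any admissible form. Such a form therefore cannot vanish on $E$ if $(w_0,w_1,w_2)\ne0$. Nor can it vanish if $(w_0,w_1,w_2)=0$, since it is then homogeneous and $\Sigma_{n-2}$ is a cell. So the convex set $E$ lies in one cell. It also lies in $B_1$, because $\sum x_i^2\le1-1/Q+O(p^{-4})$ on $E$. Finally,

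$$\frac{\operatorname{vol}E}{L_n}=\operatorname{area}(H)\;n(n-1)\,p^2q\,(q^2\delta)^{n-2}.$$

The claim follows from (3) and $(1-2/n)^{n-2}\ge e^{-2}$. QED.

**Proposition 5**

*For all $n$ and $p$,*

$$\max\Big\{1,\ \frac{\rho^n}{Kp}\,e^{-Kn/\sqrt p}\Big\}\ \le\ \frac{V_1}{L_n}\ \le\ \max\Big\{1,\ \frac{Kn^5\rho^n}{p}\,e^{Kn/\sqrt p}\Big\}.$$

*In particular, $V_1=L_n$ if $p\ge K'n^5\rho^n$, for an absolute constant $K'$. For each $1<r<\rho$ there are $p_0$ and $\gamma>1$ such that $V_1\ge\gamma^nL_n$ whenever $p_0\le p\le r^n$.*

**Proof**

The lower bound comes from $\Sigma_n$ and Proposition 4. For the upper bound, let $E$ be the intersection of a cell with $B_1$, of positive volume. For $v$ uniform on $\{0,\dots,p\}^n$, put $X=\sum c_i(v_i-p/2)$. By Lemma 2, the set $G=\{v:|X|\le p/2\}$ is good. We estimate its density $\theta$.

The theorem of [Keller, 2022] states that $\Pr(|\sum\pm x_i|\le1)\ge\frac12$ for independent fair signs and $\sum x_i^2\le1$. Conditioning on the moduli $|v_i-p/2|$ gives $\theta\ge\frac12$. So $\Lambda\le4$ for every $p$.

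For large $p$, let $S'=\sum c_iU_i$ be independent of $v$. Then $S=(2X+S')/q$ has the same law as $S'$, because $(2v_i-p+U_i)/q$ is uniform on $[-1,1]$. By symmetry and unimodality, its density at $t$ is at most $1/(2|t|)$. Chebyshev's inequality and Proposition 3 give

$$1-\theta\le\Pr(|S'|>\sqrt p)+\Pr\Big(|S|>\frac{p-\sqrt p}q\Big)\le1-\frac1\rho+O(p^{-1/2}).$$

By Lemma 2, it follows that $\Lambda\le\rho e^{K/\sqrt p}$ for all $p$.

Suppose $\operatorname{vol}E>L_n$. By Proposition 2, one factor $d\,a_k\lambda_k$ in Lemma 1 is less than $20d^5/q$. The product of the other $n$ factors is at most $(d\Lambda/n)^n\le e\Lambda^n$. This proves the upper bound.

For the last two assertions, note first that $n/\sqrt p\le1$ when $p\ge n^5$. Next, $\rho e^{-K/\sqrt{p_0}}>r$ for large $p_0$, and $p_0\le r^n$ forces $n$ to be large enough to absorb the constant factor. QED.

## 3. The optimal entropy bound for the number of bits

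We count bits as in [Draghici, 1997], for patterns lying on no admissible hyperplane. The individual volume of a pattern is that of the part of its cell inside $B_D$. Let $\omega_n=\operatorname{vol}B_1$. Before rounding to an integer, the best lower bound valid for every pattern is

$$h_D=\log(\omega_nD^n/V_D),$$

and $m$ patterns are charged at least $mh_D$ bits. Put

$$h_D^*=n\log(2pD)+\frac{n(n-1)}2\log(p+1)+\log\frac{n!\,\omega_n}{2^n}.$$

**Proposition 6**

*Let $1/p\le D\le1$.*

*(a) If $D\le1/\sqrt n$, or if $p\ge K'n^5\rho^n$, then $h_D=h_D^*$.*

*(b) In all cases, $h_D^*-O(n)\le h_D\le h_D^*$.*

*(c) For the unit ball,*

$$h_1=h_1^*-\max\{0,\ n\log\rho-\log p\}+O\big(\log(2n)+n/\sqrt p\big).$$

**Proof**

We have $h_D^*=\log(\omega_nD^n/L_n)$, so $h_D^*-h_D=\log(V_D/L_n)$. Since $\Sigma_n\subset B_{1/p}$, we have $L_n\le V_D\le V_1$. If $D\le1/\sqrt n$, then $B_D$ lies in the $\ell_1$ unit ball, and Proposition 1 gives $V_D=L_n$. Everything else follows from Proposition 5. QED.

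## 4. Discussion

The first term of $h_D^*$ is the bound of [Draghici, 1997]. The other two are nonnegative, and the last equals $\frac n2\log n+O(n)$ by Stirling's formula. For fixed $n$ and $D$, the coefficient of $\log p$ is therefore $n(n+1)/2$ rather than $n$. An enclosing ball misses this because the successive widths of $\Sigma_n$ are about $p^{-1},p^{-2},\dots,p^{-n}$. Our proofs do not use the diameter estimate of that paper. As there, the count measures the information needed to identify each pattern's cell. It does not bound the storage of a network for a particular data set.

The transition in Proposition 5 is caused by the limited range of the threshold. If $w_0$ may be any integer, all gaps are admissible. Lemmas 1 and 2 then show that $L_n$ is the largest cell volume throughout the cube, for all $n$ and $p$.

Several ideas come from number theory. Restricting a pigeonhole count to a central window is the method of Erdős and Moser for distinct subset sums [Erdős, 1956]. Generalized hexagons and sections of the cube govern the constant in Siegel's lemma [Schinzel, 2002; Aliev, 2008]. The rectangle $H$ is modelled on the lattice tiling of the plane by such a hexagon. The use of minors in (2) follows the theory of heights of rational subspaces [Schmidt, 1967]. These works concern small solutions and approximation, whereas the volume of a cell requires the joint control of all the $\lambda_k$ given by Lemma 2.

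V. Milman conjectured that, for each $t>0$, the minimum of $\Pr(|\sum x_iU_i|\le t)$ over unit vectors is attained when all nonzero coordinates are equal. This is proved for $t\le\frac34$ in [Barthe, 2003], and low dimensions are treated in [König, 2011]. At $t=1$, the tail bound of [He, 2023] gives about $0.888$. Proposition 3 gives the exact value $0.9142\ldots$ for every $n\ge2$, and so proves the conjecture at $t=1$.

The sharp term of order $n$ in Proposition 6(b) remains open for fixed $p$, and for radii $1/\sqrt n<D<1$ outside the range of part (a).

## 5. Conclusions

For radii between $1/p$ and 1, the optimal entropy bound for integer weights is quadratic in the dimension, and $h_D^*$ gives it to within $O(n)$ bits. The cell at the origin is always extremal in the $\ell_1$ unit ball. In the Euclidean unit ball, for large $p$, it stops being extremal when the number of inputs passes $(7.728\ldots+o(1))\log p$.
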